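\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bj}{\mathbf j}
\newcommand{\ba}{\mathbf a}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]

\title{\textbf{Testing Flatness by Pure Prolongation at a Point:\\
Under SETH, the Optimal Exponent Is $m+O(1)$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a quadratic system with $n$ states, a fixed number $m$ of inputs and rational coefficients of at most $n^2$ bits is flat by pure prolongation can be decided in randomized time $n^{m+O(1)}$, by trying all prolongation orders. We show that, at a prescribed point, this exhaustive search is optimal up to an additive constant in the exponent: under the randomized strong exponential time hypothesis (SETH), time $O(n^{m-2-\varepsilon})$ is impossible for every $m\ge6$, even for bilinear systems. At generic points, the same hypothesis excludes time $O(n^{\lfloor m/2\rfloor-1-\varepsilon})$, even for globally flat systems. The second bound comes from an unconditional realization theorem: every finite subset of $\Z^d$, $d\ge2$, is, after an affine embedding, the set of normalized linearizing orders of a flat quadratic system with $2d+2$ inputs.
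\end{abstract}

\noindent\textbf{\textit{Keywords---}} differential flatness; pure prolongation; dynamic feedback linearization; singular points; fine-grained complexity.

\section{Introduction}

The simplest way to linearize a system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
by dynamic feedback is to add $j_i$ integrators to each input $u_i$ and to apply the static test of \cite{JR,HSM} to the result. If this succeeds for some order $\bj=(j_1,\dots,j_m)$, the system is \emph{flat by pure prolongation}, or \emph{$P^2$-flat}. Sufficient conditions were given in \cite{CLM,BC}. Sluis and Tilbury \cite{ST}, and then Franch and Fossas \cite{FF}, bounded the orders that need to be tried, so that the question reduces to a finite search. L\'evine \cite{L} characterized $P^2$-flatness at a point by involutivity, invariance and rank conditions on two filtrations. He also proposed an algorithm, working at generic points, that replaces the search by a choice of orders made level by level. It is applied to driftless systems in \cite{LF}. Prolongations of transformed inputs are studied in \cite{NRL,HGS}, and singular points of flat systems in \cite{KLO}.

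We ask how much of the search can be avoided by any algorithm. We keep $m$ fixed, so that the search takes polynomial time and only the exponent is at stake. We know of no earlier lower bound on this exponent.

Let $\cQ_m$ be the class of systems \eqref{sys} in which $f$ is a polynomial of degree at most two, given by the list of its monomials, with rational coefficients whose numerators and denominators have at most $n^2$ bits. The \emph{pointwise problem} asks whether such a system is $P^2$-flat at the origin of its jet space, as in \cite[Theorem 4.1]{L}. The origin need not be an equilibrium. The \emph{generic problem} asks whether the system is $P^2$-flat at some point or, equivalently, on a dense open set.

We prove the following.
\begin{enumerate}
\item \textbf{The exponent of the pointwise problem} (Theorem~\ref{main}). Exhaustive search takes randomized time $O(n^{m+C})$, with $C$ an absolute constant. Under SETH, stated in Section~\ref{sat:sec}, time $O(n^{m-2-\varepsilon})$ is impossible for $m\ge6$ and $\varepsilon>0$. The hard systems are bilinear.
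\item \textbf{The exponent of the generic problem, up to a factor tending to two} (Theorem~\ref{main}). The same upper bound holds, and SETH excludes time $O(n^{\lfloor m/2\rfloor-1-\varepsilon})$ for $m\ge6$. Singularities play no part in this bound: the hard systems are globally flat, and their linearizing orders are the same at all points.
\item \textbf{A realization theorem} (Theorem~\ref{real}). After an affine embedding, any finite subset of $\Z^d$, $d\ge2$, is the set of linearizing orders with $\min_i j_i=0$ of a flat quadratic system with $2d+2$ inputs.
\item \textbf{The number of minimal prolongations} (Section~\ref{many:sec}). For fixed $m\ge3$, there are $O(n^{m-2})$ componentwise minimal linearizing orders at a point, and there can be $\Omega(n^{m-3})$.
\end{enumerate}
The last two results need no complexity hypothesis.

Section~\ref{recall:sec} collects the facts that we use. Sections~\ref{rank:sec} and~\ref{inv:sec} encode a list of clauses in a control system, first through the constant rank condition and then through involutivity. The complexity bounds are deduced in Section~\ref{cost:sec}. Section~\ref{ex:sec} contains two examples, the second of which shows that orders cannot in general be chosen level by level. An appendix deals with the evaluation of Lie brackets.

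\section{Recalls on Pure Prolongation and Satisfiability}\label{recall:sec}

Multi-integers are written in boldface and compared componentwise. We put $\one=(1,\dots,1)$, $|\ba|=\sum_i a_i$ and $a^+=\max(a,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$, except when they appear in an exponent.

\subsection{Recalls on Prolonged Distributions}

We work near a point $\xi$ of the jet space, with coordinates $(x,u,u^{(1)},\dots)$ and Cartan field
\[
D=f\,\partial_x+\sum_{i}\sum_{l\ge0}u_i^{(l+1)}\,\partial/\partial u_i^{(l)} .
\]
A vector field is \emph{vertical} if it only has $\partial_x$ components. Put $\delta X=[X,D]$. Then $\delta(\varphi X)=\varphi\,\delta X-(D\varphi)X$ for a function $\varphi$, and $\delta X=\frac{\partial f}{\partial x}X-DX$ for vertical $X$. Define
\[
v_{i,s}=\partial/\partial u_i^{(-s)}\quad(s\le0),\qquad
v_{i,s}=\delta^{s-1}\Big(\frac{\partial f}{\partial u_i}\,\partial_x\Big)\quad(s\ge1),
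\]
so that $\delta v_{i,s}=v_{i,s+1}$ for all $s\in\Z$. For $s\ge1$, the field $v_{i,s}$ is vertical and involves only input derivatives of order less than $s$.

For $\ba\in\Z^m$, let $E(\ba)$ be the module, over germs of smooth functions, generated by the $v_{i,s}$ with $s\le a_i$. Its vertical part $H(\ba)$ is generated by those with $1\le s\le a_i$.

\begin{defn}
The multi-integer $\ba$ is \emph{admissible} at $\xi$ if $H(\ba)$ has constant rank near $\xi$ and $E(\ba)$ is involutive.
\end{defn}

Brackets of the $v_{i,s}$ are vertical, so involutivity means that the brackets of the generators of $E(\ba)$ lie in $H(\ba)$. If $H(\ba)$ is generated by constant fields, $\ba$ is admissible.

An order $\bj\in\N^m$ is \emph{linearizing} at $\xi$ if the system with state $(x,u_i^{(l)};\,l\le j_i)$ and inputs $u_i^{(j_i+1)}$ is static feedback linearizable near the projection of $\xi$. Given $\bj$, we call $k\one-\bj$ the \emph{level} $k$, and write $E_k=E(k\one-\bj)$ and $H_k=H(k\one-\bj)$. The next statement is \cite[Theorem 4.1]{L}, written with $D$ in place of the prolonged drift.

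\begin{prop}\label{crit}
The order $\bj$ is linearizing at $\xi$ if, and only if, every level $k\in\Z$ is admissible at $\xi$ and $H_k$ has rank $n$ for large $k$.
\end{prop}

\begin{proof}
Negative levels are always admissible. Let $g_0$ be the drift of the prolonged system, let $G_0$ be generated by the $\partial/\partial u_i^{(j_i)}$, and put $G_{k+1}=G_k+[G_k,g_0]$. By \cite{JR,HSM}, $\bj$ is linearizing exactly when all $G_k$ are involutive of constant rank and one of them is the whole tangent bundle. Let $\hat G_k$ be generated by $G_k$ and the $\partial/\partial u_i^{(l)}$, $l>j_i$. Then $\hat G_0=E_0$. For $X\in G_k$,
\[
\delta X=[X,g_0]+\sum_i u_i^{(j_i+1)}\big[X,\partial/\partial u_i^{(j_i)}\big].
\]
Hence, if $\hat G_k=E_k$ is involutive, $\hat G_{k+1}=E_k+\delta E_k=E_{k+1}$. The two filtrations therefore agree up to and including the first level, if any, at which either test fails.
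\end{proof}

The criterion is invariant under $\bj\mapsto\bj+\one$ and makes sense for $\bj\in\Z^m$. We call $\bj$ \emph{normalized} if $\min_i j_i=0$.

\subsection{Recalls on Order Bounds}

Bounds on the orders go back to \cite{ST,FF}. A crude one is enough here. We prove it because we need it at a prescribed point.

\begin{lem}\label{gap}
Let $\bj$ be linearizing at $\xi$. Then $H_k$ has rank $n$ for $k\ge\max_i j_i+n+1$. If $\bj$ is componentwise minimal among the linearizing orders in $\N^m$, then it is normalized and $\max_i j_i\le 2^{m+1}n$.
\end{lem}

\begin{proof}
For any $t$, two consecutive modules among $H_{t+1},\dots,H_{t+n+2}$ have the same rank. So $H_{s+1}=H_s$ for some $s$ with $t<s\le t+n+1$. Then $\delta H_s\subset H_s$, and $H_s$ contains every $v_{i,b}$ with $j_i\le t$ and $b\ge1$. Taking $t=\max_i j_i$ gives the first claim.

A minimal order is normalized by shift invariance. Let $t<t'$ be consecutive values of its entries, and suppose that $t'\ge2t+2n+2$. Lower by one all entries that are at least $t'$, and call the result $\bj'$. For $k\ge s$ we have $E(k\one-\bj')=E_{k+1}$. For $k<s$, the module $E(k\one-\bj')$ is obtained from $E_k$ by adding fields $\partial/\partial u_i^{(l)}$ with $l\ge t'-1-k>k$, and these commute with the generators of $E_k$. So $\bj'$ is linearizing, a contradiction. Thus $t'\le2t+2n+1$, and $\max_i j_i\le(2^{m-1}-1)(2n+1)$.
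\end{proof}

\subsection{Recalls on Satisfiability}\label{sat:sec}

We use the \emph{strong exponential time hypothesis} \cite{IP} in its randomized form:
\begin{quote}
(SETH) For every $\varepsilon>0$ there is $q$ such that no bounded-error randomized algorithm decides the satisfiability of $q$-CNF formulas with $V$ variables in time $O(2^{(1-\varepsilon)V})$.
\end{quote}

\begin{defn}\label{clause}
A \emph{clause system} with parameters $(d,N,R)$, where $d,N\ge2$, is a family of sets $T_{i,c}\subset\{1,\dots,N\}$, $1\le i\le d$, $1\le c\le R$. A point $\sigma\in\{1,\dots,N\}^d$ \emph{satisfies clause $c$} if $\sigma_i\in T_{i,c}$ for some $i$. The \emph{solution set} $S$ consists of the points that satisfy all clauses. For each $i$, we require the presence of the \emph{$i$-th trivial clause}, in which $T_{i,c}=\{1,\dots,N\}$ and the other sets are empty.
\end{defn}

The trivial clauses do not change $S$, and they ensure that $R\ge2$. Every subset of $\{1,\dots,N\}^d$ is a solution set, since a single point can be excluded by one clause. The next lemma is the splitting argument of \cite{W,PW}.

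\begin{lem}\label{split}
Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. No bounded-error randomized algorithm decides whether $S\ne\emptyset$ in time $N^{d-\varepsilon}$ times a polynomial in $R$.
\end{lem}

\begin{proof}
Split the $V$ variables of a $q$-CNF formula into $d$ groups of size $\lceil V/d\rceil$, adding dummy variables if necessary. Number the $N=2^{\lceil V/d\rceil}$ assignments of each group, and let $T_{i,c}$ consist of the assignments of group $i$ that satisfy clause $c$. Since $R=O(V^q)$, such an algorithm would decide satisfiability in time $O(2^{(1-\varepsilon/(2d))V})$ for every $q$.
\end{proof}

\section{Encoding by the Rank Condition}\label{rank:sec}

\subsection{Prescribing the Distributions at a Point}

Let $r$ sequences $\beta_{i,1},\dots,\beta_{i,\nu}\in\Z^\nu$, $1\le i\le r$, be given. Call $\ba\in\N^r$ \emph{basic} if $|\ba|=\nu$ and the vectors $\beta_{i,s}$ with $s\le a_i$ form a basis of $\R^\nu$.

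The controllability matrix of a time-varying linear system \cite{SM} can be prescribed freely at one instant. We let a chain of integrators supply the time dependence. Consider the bilinear system with inputs $u_0,\dots,u_r$ and states $x\in\R^\nu$ and $\eta_l$, $1-\nu\le l\le(2r+1)\nu$:
\begin{equation}\label{bil}
\begin{aligned}
&\dot\eta_{1-\nu}=u_0,\qquad \dot\eta_l=\eta_{l-1}\quad(l>1-\nu),\\
&\dot x=\sum_{i=1}^r u_i\sum_{p=1}^{\nu}\big(\eta_{p-1}\,\beta_{i,p}+\eta_{2i\nu+p}\,e_p\big),
\end{aligned}
\end{equation}
where $(e_p)$ is the standard basis of $\R^\nu$. It has $n=(2r+3)\nu$ states. Let $\xi$ be the jet at which $\eta_0=1$ and all other coordinates vanish.

\begin{prop}\label{flags}
System \eqref{bil} is $P^2$-flat at $\xi$ if, and only if, a basic multi-integer exists. More precisely:
\begin{itemize}
\item[(i)] if $\ba$ is basic, the order $j_0=\nu$, $j_i=\nu-a_i$ $(1\le i\le r)$ is linearizing at $\xi$;
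\item[(ii)] if $\bj$ is linearizing at $\xi$, there are $k$ and a basic $\ba$ such that
$(k-1-j_i)^+\le a_i\le(k-j_i)^+$ for $1\le i\le r$.
\end{itemize}
\end{prop}

\begin{proof}
The right-hand side of \eqref{bil} does not depend on $x$. So, for $i\ge1$ and $1\le s\le\nu$,
\begin{equation}\label{vis}
v_{i,s}=(-1)^{s-1}\sum_{p=1}^{\nu}\big(\eta_{p-s}\,\beta_{i,p}+\eta_{2i\nu+p-s+1}\,e_p\big)\,\partial_x ,
\end{equation}
which equals $\pm\beta_{i,s}\partial_x$ at $\xi$. The $\eta$ component of $v_{0,s}$, $s\ge1$, is $\partial/\partial\eta_{s-\nu}$, or zero once $s$ exceeds the length of the chain. Its $x$ component is linear in $u_1,\dots,u_r$ and their derivatives, and vanishes at $\xi$.

(i) For $k\le\nu$, the module $H_k$ is generated by fields \eqref{vis} with $s\le a_i$. They are independent at $\xi$. They depend only on $\eta$, so all generators of $E_k$ commute. At $k=\nu$ they span all $x$ directions. For $k>\nu$, the module $H_k$ is therefore generated by constant fields, and it eventually has rank $n$.

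(ii) Let $H'_k$ be generated by the $v_{i,s}$ with $i\ge1$ and $1\le s\le k-j_i$. Let $\kappa$ be the constant rank of the projection of $H_k$ on the $\eta$ directions. Then $\rank H_k\ge\kappa+\rank H'_k$ everywhere, with equality at $\xi$. Since $H_k$ has constant rank, the rank of $H'_k$ near $\xi$ does not exceed its rank at $\xi$.

Put $\nu_k=\sum_{i\ge1}(k-j_i)^+$. We claim that $H'_k$ has rank $\min(\nu,\nu_k)$ at $\xi$. Choose integers $0\le c_i\le(k-j_i)^+$ with sum $\min(\nu,\nu_k)$. Starting from $\xi$, give the value $\tau$ to the coordinate $\eta_{2i\nu+1+c_1+\dots+c_{i-1}}$ for each $i$ with $c_i>0$. In \eqref{vis}, the indices $p-s$ lie in $[1-\nu,\nu-1]$ and the indices $2i\nu+p-s+1$ lie in $[(2i-1)\nu+2,(2i+1)\nu]$. These $r+1$ intervals are disjoint. At the new point, therefore,
\[
v_{i,s}=\pm\big(\beta_{i,s}+\tau e_{c_1+\dots+c_{i-1}+s}\big)\,\partial_x,\qquad 1\le s\le c_i .
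\]
These vectors are independent for all but finitely many $\tau$, hence for arbitrarily small $\tau$. This proves the claim.

Let $k$ be the first level with $\nu_k\ge\nu$. Then $k-j_i\le\nu$ for all $i\ge1$. By the claim, the $\beta_{i,s}$ with $s\le k-1-j_i$ are independent, and those with $s\le k-j_i$ span $\R^\nu$. Complete the first family to a basis within the second. At most one vector is added from each sequence, so the basis consists of initial segments.
\end{proof}

\subsection{From Clauses to Bases}

We use the curve $\gamma(\mu)=(1,\mu,\dots,\mu^{\ell-2},\mu^{\ell})\in\R^\ell$ and the classical identity
\begin{equation}\label{vdm}
\det\big(\gamma(\mu_1),\dots,\gamma(\mu_\ell)\big)=(\mu_1+\dots+\mu_\ell)\prod_{p<q}(\mu_q-\mu_p).
\end{equation}
The idea of using it to turn vanishing sums into linear dependences comes from \cite{K,E}.

\begin{thm}\label{point}
For every clause system there is a system \eqref{bil} with $m=d+2$ inputs and $n=2d(2d+5)RN$ states that is $P^2$-flat at $\xi$ if, and only if, $S\neq\emptyset$. For fixed $d$, its coefficients are integers of $O(n\log n)$ bits and can be computed in time $n^{3+o(1)}$.
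\end{thm}

\begin{proof}
Put $r=d+1$, $L=dN$, $\ell=2L$ and $\nu=2RL$, and regard $\R^\nu$ as a direct sum of $R$ copies of $\R^{\ell}$. For $1\le i\le r$ and $0\le t\le L$, let $\chi_{i,c}(t)=1$ if $i\le d$ and $t\in T_{i,c}$, and let $\chi_{i,c}(t)=0$ otherwise. Put $\theta_{i,t}=3((i-1)L+t)$.

The $i$-th sequence consists of $L$ rounds. Round $t$ lists, for $c=1,\dots,R$ in turn, the two vectors
\[
\gamma(\theta_{i,t}),\qquad \gamma\big(-\theta_{i,t}+\chi_{i,c}(t)-\chi_{i,c}(t-1)\big),
\]
placed in the $c$-th summand. All the parameters used in one summand are distinct.

A basis must have exactly $\ell$ vectors in each summand. An initial segment made of complete rounds contributes equally to all summands. One that stops inside a round contributes strictly more to the first summand than to the last. So a basic $\ba$ has the form $a_i=2R\sigma_i$, with $\sigma_1+\dots+\sigma_r=L$.

For such an $\ba$, the parameters in the $c$-th summand add up to $\sum_i\chi_{i,c}(\sigma_i)$. By \eqref{vdm}, $\ba$ is basic exactly when, for each $c$, we have $\sigma_i\in T_{i,c}$ for some $i\le d$. The trivial clauses force $1\le\sigma_i\le N$ for $i\le d$, so this means $(\sigma_1,\dots,\sigma_d)\in S$. Every point of $S$ occurs, with $\sigma_r=L-\sum_{i\le d}\sigma_i\ge0$. Proposition~\ref{flags} now gives the equivalence.

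Finally, there are $O(n)$ vectors, and each consists of $O(n)$ powers, with exponents $O(n)$, of an integer of magnitude $O(n)$. The size and time bounds follow.
\end{proof}

\section{Encoding by Involutivity}\label{inv:sec}

The obstruction of Section~\ref{rank:sec} disappears at generic points. We now build one that is present at every point, at the price of two inputs per variable. Fix a clause system, and put
\[
M=2N-1,\qquad K=RM,\qquad h=R(N-1),
\]
so that $K=2h+R$ and $3\le h+1\le K-1$. Let $\cP=\{i+,\,i-:1\le i\le d\}$, and let $p\mapsto p'$ exchange $i+$ and $i-$.

\subsection{A Linear System That Evaluates the Clauses}

Let $\pi(\lambda)=\prod_{c=1}^R(\lambda-c)$ and $\Lambda=\R[\lambda]/(\pi)$. An element of $\Lambda$ is identified with its representative of degree less than $R$, and is determined by its values at $1,\dots,R$. Let $\alpha_i(\tau)\in\Lambda$ take the value $0$ at $c$ if $\tau\in T_{i,c}$, and the value $1$ otherwise.

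Let $Z=\Lambda^{d+1}$, with $\Lambda$-basis $e_1,\dots,e_{d+1}$. For $1\le i\le d$, define $\zeta_i(0),\dots,\zeta_i(M+1)\in Z$ by
\[
\zeta_i(2\tau)=e_{i+1},\qquad \zeta_i(2\tau-1)=e_i-\alpha_i(\tau)\,e_{i+1}.
\]
They satisfy the three-term recurrence
\begin{equation}\label{rec}
q_{i,t}\,\zeta_i(t)=\zeta_i(t+1)-\zeta_i(t-1),\qquad 1\le t\le M,
\end{equation}
where $q_{i,2\tau-1}=\pi$ and $q_{i,2\tau}=\pi+\alpha_i(\tau)-\alpha_i(\tau+1)$ are monic polynomials of degree $R$.

Let $W=Y\oplus Z$, where $Y$ has a basis $\epsilon_{i,t,l}$ indexed by $1\le i\le d$, $1\le t\le M$, $0\le l<R$. Write $\epsilon_i(t)=\epsilon_{i,t,0}$, and put $\epsilon_i(0)=0$ and $\epsilon_i(M+1)=-e_{i+1}$. There is a unique linear map $A:W\to W$ that acts on $Z$ as multiplication by $\lambda$ and satisfies
\[
A^l\epsilon_i(t)=\epsilon_{i,t,l}\quad(l<R),\qquad
q_{i,t}(A)\,\epsilon_i(t)=\epsilon_i(t+1)-\epsilon_i(t-1)\qquad(1\le t\le M).
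\]
By \eqref{rec}, the vectors $\tilde\epsilon_i(t)=\epsilon_i(t)+\zeta_i(t)$ satisfy the same recurrence, and $\tilde\epsilon_i(M+1)=0$. With $\pi'$ the derivative of $\pi$, put
\[
b_{i+}=\epsilon_i(1),\qquad b_{i-}=\tilde\epsilon_i(M),\qquad w=\pi'e_1 .
\]
For $\ba\in\Z^{\cP}$, let $F(\ba)$ be the real span of the $A^{s-1}b_p$, $p\in\cP$, $1\le s\le a_p$.

\begin{lem}\label{lin}
\begin{itemize}
\item[(i)] The pair $(A,(b_p)_{p\in\cP})$ is controllable.
\item[(ii)] If $(a_{i+})^++(a_{i-})^+\le2h$ for all $i$, the generators of $F(\ba)$ are independent modulo $Z$.
\item[(iii)] Suppose that $a_p\le K$ for all $p$ and $a_{i+}+a_{i-}\le K+R$ for all $i$. Then $w\in F(\ba)$ if, and only if, there is $\sigma\in S$ such that
\begin{equation}\label{spot}
a_{i+}=R(2\sigma_i-1),\qquad a_{i-}=R(2N-2\sigma_i+1),\qquad 1\le i\le d.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
For each $i$, form two lists of $K$ vectors: the $A^l\epsilon_i(t)$ with $t$ increasing, and the $A^l\tilde\epsilon_i(t)$ with $t$ decreasing. In both, $l$ increases from $0$ to $R-1$ for each $t$. The map $A$ sends each term but the last to plus or minus the next term, modulo the preceding ones. So, for $\ba\le K\one$, the space $F(\ba)$ is spanned by the first $a_{i+}$ and the first $a_{i-}$ terms of these lists.

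The pair $(t,l)$ has position $R(t-1)+l+1$ in the first list and $R(M-t)+l+1$ in the second. These positions add up to $2h+2l+2$. Call $(t,l)$ \emph{common} for $i$ if it lies in both initial segments. Since $A^l\tilde\epsilon_i(t)=\epsilon_{i,t,l}+\lambda^l\zeta_i(t)$,
\[
F(\ba)\cap Z=\sum_i Z_i,\qquad Z_i=\operatorname{span}_\R\{\lambda^l\zeta_i(t):(t,l)\text{ common for }i\}.
\]
For $\ba=K\one$ all pairs are common, so $Z_i=\Lambda e_i+\Lambda e_{i+1}$ and $F(\ba)=W$. This proves (i). Under the hypothesis of (ii), no pair is common, which proves (ii).

For (iii), suppose that $w=\sum_i z_i$ with $z_i\in Z_i$. We find $\sigma_1,\dots,\sigma_d$ successively, such that the equalities \eqref{spot} hold and
\begin{equation}\label{zi}
z_i=\varphi_i\,\zeta_i(2\sigma_i-1),\qquad\text{where }\varphi_i=\pi'\,\alpha_1(\sigma_1)\cdots\alpha_{i-1}(\sigma_{i-1})\in\Lambda .
\end{equation}
Assume that this is done for the indices less than $i$. Only $z_{i-1}$ and $z_i$ have an $e_i$ coordinate, so that of $z_i$ is $\varphi_i$. By Lagrange interpolation, the coefficient of $\lambda^{R-1}$ in $\varphi_i$ is $\sum_c\varphi_i(c)/\pi'(c)$. This is the number of clauses satisfied by none of $\sigma_1,\dots,\sigma_{i-1}$, and it is positive because of the $i$-th trivial clause.

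The $e_i$ coordinate of $\lambda^l\zeta_i(t)$ is $\lambda^l$ for odd $t$ and zero for even $t$. Hence $(t,R-1)$ is common for some odd $t=2\sigma_i-1$. Its two positions add up to $K+R$, so they are equal to $a_{i+}$ and $a_{i-}$. This gives \eqref{spot} for the index $i$. The common pairs are then exactly $(t,0),\dots,(t,R-1)$, so $Z_i=\Lambda\zeta_i(t)$, and \eqref{zi} follows.

The sum of the vectors \eqref{zi} telescopes to $w-\varphi_{d+1}e_{d+1}$. So $\varphi_{d+1}=0$, which means that $\sigma\in S$. Conversely, if $\sigma\in S$ and \eqref{spot} holds, the vectors \eqref{zi} lie in $F(\ba)$ and add up to $w$.
\end{proof}

\subsection{The Realization Theorem}

Consider the system with inputs $u_*$, $u_0$, $(u_p)_{p\in\cP}$ and states $y\in W$, $z\in\R$, $\eta\in\R^K$:
\begin{equation}\label{quad}
\begin{aligned}
\dot y&=Ay+\sum_{p\in\cP}b_pu_p+\eta_{K-1}^2\,w, &\qquad
\dot z&=u_0+\sum_{i=1}^d u_{i+}u_{i-},\\
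\dot\eta_1&=u_*+\sum_{p\in\cP}u_p^2, &
\dot\eta_{h+1}&=\eta_h+u_0^2,
\end{aligned}
\end{equation}
and $\dot\eta_l=\eta_{l-1}$ for all other $l$. It has $m=2d+2$ inputs and $n=mRN+1$ states.

The chain $\eta$ acts as a clock, which produces the bracket $w$ at level $K$. The squares of the inputs force $u_*$ to be the least prolonged input. The products in $\dot z$ bound $j_{i+}+j_{i-}$ from below. They are borrowed from the example $\dot x_3=u_1u_2$ of \cite{MMR}, which is treated in \cite[Section 5.1]{L}.

\begin{thm}\label{real}
System \eqref{quad} is globally flat, with a flat output linear in the state. At every point, its normalized linearizing orders are exactly
\begin{equation}\label{orders}
j_*=0,\qquad j_0=h,\qquad j_{i+}=2R(N-\sigma_i),\qquad j_{i-}=2R(\sigma_i-1),\qquad \sigma\in S.
\end{equation}
In particular, every finite subset of $\Z^d$ is, after an affine embedding, the set of normalized linearizing orders of such a system.
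\end{thm}

\begin{proof}
By Lemma~\ref{lin}(i) and (ii), the pair $(A,(b_p))$ is controllable and the $b_p$ are independent. Take its $2d$ Brunovsk\'y outputs, together with $z$ and $\eta_K$. The term $\eta_{K-1}^2w=\dot\eta_K^2w$ is a known forcing in the Brunovsk\'y chains, which can thus be solved for $y$ and the $u_p$. The remaining equations give $u_0$, then the $\eta_l$ in decreasing order, and then $u_*$. Each equation is used once, and all expressions are polynomial in the outputs and their derivatives. This proves flatness.

Let $C_s$ be the module generated by $v_{*,1},\dots,v_{*,s}$. We have
\begin{equation}\label{clock}
v_{*,s}=\partial_{\eta_s}\quad(1\le s<K),\qquad v_{*,K}=\partial_{\eta_K}+2\eta_{K-1}w,
\end{equation}
and, for $l\ge1$, the field $v_{*,K+l}$ is a combination of $w,Aw,\dots,A^lw$. Moreover,
\[
v_{p,1}=b_p+u_{p'}\partial_z+2u_p\partial_{\eta_1},\qquad v_{0,1}=\partial_z+2u_0\partial_{\eta_{h+1}} .
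\]
Since $\delta C_s\subset C_{s+1}$ and $\delta\partial_z=0$, induction gives
\begin{equation}\label{cong}
v_{p,s}\equiv\tilde v_{p,s}:=A^{s-1}b_p+(-1)^{s-1}u_{p'}^{(s-1)}\partial_z \pmod{C_s},\qquad
v_{0,s+1}\in C_{h+s+1}\qquad(s\ge1).
\end{equation}
Let $\bj$ be linearizing at some point, and shift it within $\Z^m$ so that $j_*=0$.

\emph{Step 1: $j_p\ge0$ for $p\in\cP$.} Otherwise, choose $p$ with $j_p$ least and put $k=j_p+1\le0$. The module $H_k$ is generated by some $v_{q,1}$, $q\in\cP$, and some $v_{0,s}$. The former have independent $Y$ components. The latter have no $Y$ or $\eta_1$ component, because they lie in the $\delta$-invariant module generated by $Z$, $\partial_z$ and the $\partial_{\eta_l}$, $l\ge2$. So $H_k$ does not contain $[v_{p,0},v_{p,1}]=2\partial_{\eta_1}$, a contradiction.

\emph{Step 2: $j_0\ge h$.} Otherwise, put $k=j_0+1\le h$. The module $H_k$ is generated by $v_{0,1}$, some $\partial_{\eta_l}$ with $l\le h$, and some $v_{p,s}$ with $s\le h$. These $v_{p,s}$ have independent $Y$ components by Lemma~\ref{lin}(ii), and $v_{0,1}$ has a nonzero $z$ component. So $H_k$ does not contain $[v_{0,0},v_{0,1}]=2\partial_{\eta_{h+1}}$, a contradiction.

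\emph{Step 3: the low levels.} For any order with $j_*=0$, $j_p\ge0$ and $j_0\ge h$, formulas \eqref{cong} show that
\begin{equation}\label{Hk}
H_k\text{ is generated by }C_k,\text{ the }\tilde v_{p,s}\text{ with }1\le s\le k-j_p,\text{ and, if }k>j_0,\ \partial_z .
\end{equation}
Suppose that $k\le j_0$, that $k<K$, and that the numbers $a_p=k-j_p$ satisfy the hypothesis of Lemma~\ref{lin}(ii). Then the $\partial_{\eta_l}$ and $\tilde v_{p,s}$ that generate $H_k$ are independent everywhere, and their span does not contain $\partial_z$. Among these fields and the input directions in $E_k$, the only nonzero brackets are $[v_{p',1-s},\tilde v_{p,s}]=\pm\partial_z$. Such a bracket occurs when $1\le s\le a_p$ and $1-s\le a_{p'}$, which is possible exactly when $a_{i+}+a_{i-}\ge1$ for some $i$. Under these assumptions, therefore,
\begin{equation}\label{low}
\text{level $k$ is admissible}\iff j_{i+}+j_{i-}\ge2k\ \text{ for all }i .
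\end{equation}
The assumptions hold for every $k\le h$. In particular, $j_{i+}+j_{i-}\ge2h$.

\emph{Step 4: level $K$.} The bracket $[v_{*,K-1},v_{*,K}]=2w$ lies in $H_K$. When it is written in terms of the generators \eqref{Hk}, the $\eta$ components show that $C_K$ does not contribute. Projecting on $W$ gives $w\in F(\ba)$, with $a_p=K-j_p$. By Steps 1 and 3, $a_p\le K$ and $a_{i+}+a_{i-}\le2K-2h=K+R$. Lemma~\ref{lin}(iii) now gives $\sigma\in S$ such that the $j_{i\pm}$ are as in \eqref{orders}. In particular, $j_{i+}+j_{i-}=2h$.

At level $h+1$ we then have $a_{i+}+a_{i-}=2$ and $a_p\le h+1$, so $(a_{i+})^++(a_{i-})^+\le h+1\le2h$. If $j_0>h$, then \eqref{low} applies at this level and shows that it is not admissible. Hence $j_0=h$.

\emph{Step 5: the converse.} Let $\bj$ be given by \eqref{orders}. The levels $k\le h$ are admissible by \eqref{low}. For $k>h$, formula \eqref{Hk} shows that $H_k$ is generated by $C_k$, $\partial_z$ and $F_k=F((k-j_p)_{p\in\cP})$. If $k<K$, these generators are constant. If $k\ge K$, then $w\in F_K$ by Lemma~\ref{lin}(iii), so $w,\dots,A^{k-K}w\in F_k$. In this case $H_k$ is generated by the $\partial_{\eta_l}$, $\partial_z$ and $F_k$, which are again constant. Every level is thus admissible at every point, and the rank reaches $n$ by Lemma~\ref{lin}(i).

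The last assertion follows because every finite subset of $\Z^d$ is a translate of a solution set.
\end{proof}

\section{The Cost of the Search}\label{cost:sec}

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property.
\begin{itemize}
\item[(i)] For every $m$, the pointwise and generic problems on $\cQ_m$ are solved by a bounded-error randomized algorithm in time $O(n^{m+C})$.
\end{itemize}
Assume SETH, and let $m\ge6$ and $\varepsilon>0$. Then no bounded-error randomized algorithm solves
\begin{itemize}
\item[(ii)] the pointwise problem on $\cQ_m$ in time $O(n^{m-2-\varepsilon})$, even when $f$ is affine in $x$ and in $u$ separately;
\item[(iii)] either problem on $\cQ_m$ in time $O(n^{\lfloor m/2\rfloor-1-\varepsilon})$, even for globally flat systems that have an equilibrium at the origin and the same linearizing orders at all points.
\end{itemize}
\end{thm}

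\begin{proof}
(i) Put $J=2^{m+1}n$ and $T=J+n+1$. By Proposition~\ref{crit} and Lemma~\ref{gap}, it suffices to look for $\bj\in\{0,\dots,J\}^m$ such that the levels $0,\dots,T$ are admissible and $H_T$ has rank $n$.

Let $\rho_0(\ba)$ be the rank of $H(\ba)$ at the origin and $\rho(\ba)$ its generic rank. Let $\bar\rho(\ba)$ be the generic rank after the brackets of the generators of $E(\ba)$ have been added. All these fields are polynomial, and $\rho_0\le\rho\le\bar\rho$. So $\ba$ is admissible at the origin exactly when $\rho_0(\ba)=\bar\rho(\ba)$. It is admissible at some point exactly when $\rho(\ba)=\bar\rho(\ba)$, and it is then admissible on a dense open set.

Only the $O(n^m)$ multi-integers in $[-T,T]^m$ occur. Only the fields $v_{i,s}$ with $|s|\le T$ are needed, since those with $s<-T$ commute with them. These fields have degree at most $T$ and depend on $O(n)$ coordinates. Each generic rank is attained outside the zero set of a nonzero minor of degree $O(n^2)$. By the Schwartz--Zippel lemma \cite{Sch}, one random integer point with coordinates of $O(\log n)$ bits attains all of them with probability at least $2/3$. Lemma~\ref{eval} evaluates the fields and their brackets at this point, and at the origin, in time $n^{O(1)}$. There remain $O(n^m)$ rank computations, each of cost $n^{O(1)}$, and $O(n^{m+1})$ comparisons.

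(ii) Take $d=m-2\ge4$, and apply Theorem~\ref{point} to a clause system. We may assume that $N$ is large, since otherwise $S$ can be enumerated. Translating $\eta_0$ moves $\xi$ to the origin. We obtain, in time $n^{3+o(1)}$, a system in $\cQ_m$ of the required form, with $n=O(RN)$. An algorithm as in (ii) would then contradict Lemma~\ref{split}.

(iii) Take $d=\lfloor m/2\rfloor-1\ge2$, and use system \eqref{quad}. If $m$ is odd, add a decoupled integrator with its own input, which affects neither flatness nor admissibility. Use the values at $1,\dots,R$ as coordinates on $\Lambda$. The polynomials $q_{i,t}$ are monic of degree $R$, with values in $\{0,\pm1\}$ at these points. So the system has $O(RN)$ monomials, with rational coefficients of $O(R\log R)$ bits. It belongs to $\cQ_m$ for large $N$, and it can be written in time $N^{1+o(1)}$ times a polynomial in $R$. By Theorem~\ref{real}, both problems have a positive answer exactly when $S\ne\emptyset$. Since $n=O(RN)$, Lemma~\ref{split} applies again.
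\end{proof}

\section{Examples}\label{ex:sec}

\subsection{A System with Many Minimal Prolongations}\label{many:sec}

\begin{prop}
Fix $m\ge3$. A smooth system \eqref{sys} has $O(n^{m-2})$ componentwise minimal linearizing orders at any point. For every positive multiple $n$ of $4m+2$, there is a bilinear system with $\Omega(n^{m-3})$ of them at some point.
\end{prop}

\begin{proof}
By Lemma~\ref{gap}, the minimal orders lie in $\{0,\dots,2^{m+1}n\}^m$ and have a zero entry. Two of them cannot differ in just one entry. This gives the upper bound.

For the lower bound, use \eqref{bil} with $r=m-1$ and $\nu=2L$, so that $n=(4m+2)L$. Let $\beta_{i,s}=(1,\mu,\dots,\mu^{L-1})$ with $\mu=i\nu+s$, placed in the first summand of $\R^L\oplus\R^L$ if $i<r$ and in the second if $i=r$. Then $\ba$ is basic exactly when $a_r=a_1+\dots+a_{r-1}=L$, which leaves $\Omega(L^{m-3})$ choices. For each of them, Proposition~\ref{flags}(i) and a shift give a linearizing order with $j_0=L$ and $j_i=L-a_i$.

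Choose a minimal linearizing order $\bj'\le\bj$, and let $k$ and $\ba'$ be given by Proposition~\ref{flags}(ii) for $\bj'$. Since $j'_r=0$ and $a'_r=L$, we have $k\ge L$. So $a'_i\ge L-1-j'_i=a_i-1+(j_i-j'_i)$. Summing over $1\le i<r$ gives $\sum_i(j_i-j'_i)\le r-1$. Thus each $\bj'$ arises from at most $r^r$ choices of $\ba$.
\end{proof}

\subsection{A System Whose Levels Can Only Be Passed Separately}

Take $d=2$ and $N=R=3$, with the two trivial clauses and a third clause whose sets are empty. System \eqref{quad} then has $6$ inputs and $55$ states, with $h=6$ and $K=15$. Since $S=\emptyset$, it is flat but nowhere $P^2$-flat.

Yet each level is admissible for some order in which $u_*$ is the only input that is not prolonged. For $k<K$, take all other orders larger than $k$. Then $H_k=C_k$ is generated by constant fields. For $k\ge K$, take $j_0=h$ and $j_p=1$ for $p\in\cP$. The pairs $(2,l)$ and $(3,l)$ are all common at level $K$, so $F_k\supset Z$. By \eqref{Hk}, $H_k$ is again generated by constant fields, and it has rank $n$ for large $k$. These modules are unchanged if $D$ is replaced by the prolonged drift.

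The system thus falls in the second case of the alternative stated in \cite[Theorem 4.2]{L}, in which a minimal prolongation is said to exist. That alternative therefore needs a further hypothesis. The conditions of \cite[Theorem 4.1]{L}, which concern a single order at all levels, are not affected.

\section{Concluding Remarks}

Under SETH, no test for $P^2$-flatness of quadratic systems at a prescribed point improves on the exponent of exhaustive search by more than an additive constant. Our proof uses a point that is not an equilibrium, at which some distributions lose rank. At generic points, and at equilibria, we have only placed the exponent between $\lfloor m/2\rfloor-1$ and $m+C$. Whether the search can be shortened there to $n^{m/2+O(1)}$ remains open.

\appendix
\section{Evaluation of the Brackets}

Expanded as polynomials, the fields $v_{i,s}$ may be exponentially long. We evaluate them through power series, as Sedoglavic \cite{Sed} does for observability.

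\begin{lem}\label{eval}
For a system in $\cQ_m$ and $T=O(n)$, the fields $v_{i,s}$ with $|s|\le T$, and their pairwise brackets, can be evaluated in time $n^{O(1)}$ at an integer point with coordinates of $O(\log n)$ bits.
\end{lem}

\begin{proof}
Let $(x(t),u(t))$ be the formal trajectory with the given jet at $t=0$. Let $\Psi(t)$ solve $\dot\Psi=-\Psi\,\partial f/\partial x$ along it, with $\Psi(0)=I$. For a vertical field $X$ we have $\frac{d}{dt}(\Psi X)=-\Psi\,\delta X$. Hence
\[
v_{i,s}=\Big(-\frac{d}{dt}\Big)^{s-1}\Big(\Psi\frac{\partial f}{\partial u_i}\Big)\Big|_{t=0},\qquad s\ge1 .
\]
Since $f$ is quadratic, the Leibniz rule gives recurrences for the derivatives of $x$ and $\Psi$ at $0$ up to order $T$, with $n^{O(1)}$ additions and multiplications. Differentiating these recurrences with respect to the $O(n)$ coordinates of the jet gives the first partial derivatives of the $v_{i,s}$, and hence their brackets.

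Every intermediate quantity is a polynomial of degree $O(T)$ in these coordinates and in the coefficients of $f$. Its own coefficients are integers whose absolute values add up to at most $(n+m+T)^{O(T)}$. All the numbers that occur therefore have $n^{O(1)}$ bits.
\end{proof}

\end{document}
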